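# Nested branch-and-bound for 2D-3D correspondence-free registration – Exact cost at a non-degenerate minimum and the limits of annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report determines how much can be gained by tuning the inner accuracy of the nested Branch-and-Bound (BnB) algorithms of Brown, Windridge and Guillemaut [1], which were shown in [2] to terminate for $\tau>2$. We consider point features lying outside the camera centre cube, and best-first inner searches run to their prescribed accuracy. The instance is fixed and has a unique, interior, smooth, non-degenerate minimum. As $\epsilon\to0$, we find the number of bound evaluations up to a factor $1+o(1)$ for the *baseline* algorithm, for *deterministic annealing*, and for the best of all accuracy schedules. Deterministic annealing with any $\tau>2$ is asymptotically slower than the baseline with any $2<\tau\le4$. No schedule, *probabilistic annealing* included, is six times faster than the baseline with $2<\tau\le2.2$. An explicit schedule attains our lower bound and is more than twice as fast as that baseline. We treat the inner search first, then the outer search, then the lower bounds. Finally we show that well-conditioned scenes with $k$ inliers and small Gaussian noise meet our hypothesis with probability $1-O(1/k)$.

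---

## 1. Setting and results

**Cost and bounds.** Let $X_1,\dots,X_N$ be unit bearings, no two antipodal. Let $Y_1,\dots,Y_M$ be points outside the closed camera centre cube $\Omega_C$, whose half side-length is $\sigma_0$. Rotations are axis-angle vectors in $\Omega_R=[-\pi,\pi]^3$. Octree cubes have half side-lengths $\delta_n=2^{-n}\pi$ and $\sigma_m=2^{-m}\sigma_0$.

A *matching* is a set $I$ of $k$ bearings with a point $j(i)$ for each. Put $\theta_{ij}=\angle(\mathsf R_{\mathbf r}(Y_j-\mathbf C),X_i)$. The lower bound for cubes with centres $\mathbf r,\mathbf C$ and half side-lengths $\delta,\sigma$ is

$$\ell(\mathbf r,\delta;\mathbf C,\sigma)=\min_{\text{matchings}}\sum_{i\in I}\max\{0,\ \theta_{i,j(i)}-\sqrt3\delta-\psi_{j(i)}\}.$$

Here $\psi_j=\arcsin(\sqrt3\sigma/|Y_j-\mathbf C|)$, or $\pi$ if the argument exceeds 1. These are the bounds of Brown et al.; see also [3, eqs. (7), (16)]. The trimmed cost is $f(\mathbf r,\mathbf C)=\ell(\mathbf r,0;\mathbf C,0)$, with minimum $f^*$.

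The bound is *monotone*: replacing either cube by a sub-cube cannot decrease it. Indeed, the circumscribed balls are nested, hence so are the cones they subtend at $Y_j$, and $\theta_{ij}$ is 1-Lipschitz in $\mathbf r$ [4]. With $a=\sqrt3k$ and some constant $\Lambda$, we also have

$$\ell(\mathbf r,\delta;\mathbf C,0)\ge f(\mathbf r,\mathbf C)-a\delta,\qquad \ell(\mathbf r,\delta;\mathbf C,\sigma)\ge\ell(\mathbf r,\delta;\mathbf C,0)-\Lambda\sigma. \tag{1}$$

**Algorithms.** The *inner search* $(\mathbf r,\delta,e)$ minimises $h(\mathbf C)=\ell(\mathbf r,\delta;\mathbf C,0)$ over $\Omega_C$; write $\mu=\min h$. It grows an octree from $\Omega_C$. Let $L$ be the least bound of a leaf and $U$ the least value of $h$ at a centre generated so far. While $U-L>e$, it sub-divides a leaf attaining $L$.

The outer search starts from $\Omega_R$ with lower bound 0, and with $U_O$ equal to $f$ at the centre of the domain. While $U_O-L_O>\epsilon$, it sub-divides the queued cube with the least lower bound $L_O$. Each child receives an accuracy $e=\epsilon_I$. Its lower bound $L_I$ is the final $L$ of the search $(\mathbf r,\delta,e)$, and its upper bound $U_I$ is the final $U$ of the search $(\mathbf r,0,e)$. Then $U_O$ is replaced by $\min\{U_O,U_I\}$, and the child is queued unless $L_I>U_O$. Ties are broken arbitrarily, and local refinement may lower $U_O$ to any other value of $f$.

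A *schedule* is any way of choosing the accuracies. The baseline uses $e=\epsilon/\tau$. Deterministic annealing uses $e=(U_O-L_O)/\tau$, read when the parent leaves the queue. Probabilistic annealing chooses $e$ between these two values. The *cost* $T$ is the total number of camera centre cubes generated by all inner searches.

**Regular instances.** An instance is *regular* if:

- $f$ has a unique minimiser $(\mathbf r^*,\mathbf C^*)$, and it is interior;
- the optimal matching there is unique, with all its angles in $(0,\pi)$;
- the Hessian $H$ of $f$ there is positive definite.

In Sections 2–4 a regular instance is fixed, as is $\tau>2$. Define

$$b=\sum_{i\in I}\frac{\sqrt3}{|Y_{j(i)}-\mathbf C^*|},\qquad K=\frac{\pi^4(ab)^3}{9(\ln2)^2\sqrt{\det H}}.$$

Theorems 1–4 give exact asymptotic formulae. They oscillate with $\log\epsilon$, within ranges that are the same for every regular instance.

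| Algorithm | Limit points of $T\epsilon^3/K$ as $\epsilon\to0$ |
|---|---|
| Baseline (Theorem 1) | in $[0.857,1.154]\times\big(\frac{\tau^2}{\tau-1}\big)^{3/2}$; the last factor has infimum $8$, as $\tau\downarrow2$ |
| Deterministic annealing (Theorem 2) | in $[0.788,1.233]\times\frac12\big(\frac{\tau}{\tau-2}\big)^3(\tau-1)^{3/2}$; the last factor has minimum $18.46\ldots$, at $\tau=3+\sqrt5$ |
| Best schedule (Theorems 3 and 4) | in $[1.63,3.19]$ |
| Any BnB using $\ell$ on cubes (Theorem 5) | at least $0.18$ |

**Earlier work.** The report [2] proves termination without a rate. Counting cubes near a non-degenerate minimum by volume comes from the analysis of the cluster problem [5, 6]. For rigid registration in $D$ parameters, Dym and Kovalsky [7] show that first-order bounds need $\Omega(\epsilon^{-D/2})$ evaluations, so the exponent 3 is expected. They also show that quadratic quasi-bounds avoid this cost at non-degenerate minima of conditionally smooth objectives. Integral lower bounds for certified Lipschitz optimisation are due to Hansen, Jaumard and Lu [8] in one dimension and to [9, 10] in general. The closest work on choosing accuracies is that of de Montbrun and Gerchinovitz [11], who prove nearly matching bounds for inexact evaluations of given cost. These results leave at least a constant factor undetermined, so they cannot rank algorithms whose costs have the same order. What is new here is the exact cost of the nested algorithms, their ranking, and the optimal schedule.

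**Scope.** The results are asymptotic and do not exclude gains from annealing at moderate $\epsilon$. As in [2, Lemma S2], each inner problem is solved to accuracy $e$. Implementations that also cut inner searches short using $U_O$, as in [3], are covered only by Theorem 5.

## 2. Proof of the cost of an inner search

We show that near the optimum an inner search spends almost all of its tolerance on the lower bound, while its upper bound is far more accurate. Throughout, $c$ denotes positive constants independent of $\epsilon$, and $\sim$ means that the ratio tends to 1.

Regularity gives, for $(\mathbf r,\delta)$ near $(\mathbf r^*,0)$ and $(\mathbf C,\sigma)\to(\mathbf C^*,0)$,

$$\ell(\mathbf r,\delta;\mathbf C,\sigma)=f(\mathbf r,\mathbf C)-a\delta-(b+o(1))\sigma. \tag{2}$$

Put $\Delta(\mathbf r)=\min_{\mathbf C}f(\mathbf r,\mathbf C)-f^*$. By the implicit function theorem, $\Delta$ is smooth near $\mathbf r^*$. Its Hessian $S$ at $\mathbf r^*$ is the Schur complement of the block $H_{CC}$, so $\det S\det H_{CC}=\det H$. By compactness, $\Delta(\mathbf r)\asymp|\mathbf r-\mathbf r^*|^2$ on $\Omega_R$. Likewise, for $(\mathbf r,\delta)$ near $(\mathbf r^*,0)$, the function $h$ has a unique minimiser $\mathbf C(\mathbf r)$, and

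$$\mu=f^*+\Delta(\mathbf r)-a\delta,\qquad h(\mathbf C)-\mu\asymp|\mathbf C-\mathbf C(\mathbf r)|^2\ \text{ on }\Omega_C. \tag{3}$$

Let $v_C$ and $v_R$ be the volumes of the ellipsoids $\frac12x^\top H_{CC}x\le1$ and $\frac12x^\top Sx\le1$. Then $v_Cv_R=128\pi^2/(9\sqrt{\det H})$. Define

$$\varphi(x)=\frac{16\ln2}{\pi}\sum_{n\in\mathbb Z}\big[2^nx(1-2^nx)\big]_+^{3/2},$$

$$J(t)=\sum_{m\in\mathbb Z}\frac{v_C(b\sigma_m-t)_+^{3/2}}{\sigma_m^3}=K_C\,t^{-3/2}\varphi\Big(\frac{t}{b\sigma_0}\Big),\qquad K_C=\frac{\pi v_Cb^3}{16\ln2},$$

$$N_R(t)=\sum_{n\in\mathbb Z}\frac{v_R(a\delta_n-t)_+^{3/2}}{(2\delta_n)^3}=K_R\,t^{-3/2}\varphi\Big(\frac{t}{a\pi}\Big),\qquad K_R=\frac{\pi v_Ra^3}{128\ln2}.$$

Note that $K=16K_RK_C$. Both $J$ and $N_R$ are continuous and strictly decreasing, and doubling $t$ multiplies them by $2^{-3/2}$. The first lemma uses the standard Fourier treatment of dyadic sums [12].

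**Lemma 1 (size of the oscillation):** *With $y_j=2\pi j/\ln2$, we have $\varphi(x)=1+\sum_{j\ne0}c_jx^{\mathrm iy_j}$, where $\sum_{j\neq0}|c_j|<\rho:=0.074$.*

**Proof:** The continuous 1-periodic function $\varphi(2^z)$ has Fourier coefficients

$$c_j=\frac{16}\pi\int_0^1u^{1/2-\mathrm iy_j}(1-u)^{3/2}\,du=\frac{12}{\sqrt\pi}\,\frac{\Gamma(\frac32-\mathrm iy_j)}{\Gamma(4-\mathrm iy_j)}.$$

Thus $c_0=1$. For $y>0$, the reflection formula gives

$$\left|\frac{\Gamma(\frac32+\mathrm iy)}{\Gamma(4+\mathrm iy)}\right|^2=\frac{(\frac14+y^2)\tanh\pi y}{y(1+y^2)(4+y^2)(9+y^2)}\le y^{-5}.$$

Hence $\sum_{j\ne0}|c_j|\le\frac{24}{\sqrt\pi}\zeta(\frac52)\big(\frac{\ln2}{2\pi}\big)^{5/2}<0.074$. □

**Lemma 2 (inner search near the optimum):** *As $(\mathbf r,\delta,e)\to(\mathbf r^*,0,0)$, the inner search has cost $\sim J(e)$ and returns*

$$U=\mu+O(e^2),\qquad L=\mu-(1+o(1))e.$$

*Moreover, for $(\mathbf r,\delta)$ near $(\mathbf r^*,0)$ and every $e>0$, it returns $L\le\mu-c\min\{e,1\}$.*

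**Proof:** Let $\kappa(t)$ count the cubes of the infinite octree whose bound is below $\mu-t$. We first show that $8\kappa(t)\sim J(t)$ as $(\mathbf r,\delta,t)\to(\mathbf r^*,0,0)$.

By (1) and (3), such a cube satisfies $c|\mathbf C-\mathbf C(\mathbf r)|^2\le\Lambda\sigma-t$. There are therefore $O(\sigma^{-3/2})$ of size $\sigma$, and none with $\sigma<t/\Lambda$. The sizes $\sigma>Qt$ contribute $O((Qt)^{-3/2})$ to both $\kappa$ and $J$. For fixed $Q$, boundedly many sizes remain. For these, (2) turns the condition into

$$\tfrac12(\mathbf C-\mathbf C(\mathbf r))^\top H_{CC}(\mathbf C-\mathbf C(\mathbf r))<b\sigma-t+o(t).$$

The centres form a lattice of mesh $2\sigma=o(\sqrt t)$, so their number is $v_C(b\sigma-t)_+^{3/2}/(2\sigma)^3+o(t^{-3/2})$. Letting $Q\to\infty$ proves the claim.

A cube containing $\mathbf C(\mathbf r)$ has bound at most $\mu-c\sigma$. This follows from (2) for small $\sigma$, and then from monotonicity for all $\sigma$. So whenever $L=\mu-t$ during the search, the leaf containing $\mathbf C(\mathbf r)$ has $\sigma=O(t)$, and (3) gives $U=\mu+O(t^2)$. The final value $t_1$ of $t$ is at most $e$, which proves the estimate for $U$.

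Fix a small $\eta>0$. A sub-division requires $t+O(t^2)>e$, and hence $t>(1-\eta)e$ for small $e$. Conversely, by monotonicity, every cube whose bound is below the final $L$ has been sub-divided. The number $s$ of sub-divisions thus satisfies

$$\kappa(e)\le\kappa(t_1)\le s\le\kappa((1-\eta)e).$$

Since $8\kappa\sim J$, eventually $\kappa((1-2\eta)e)>\kappa((1-\eta)e)$, which forces $t_1>(1-2\eta)e$. The cost is $1+8s$. Letting $\eta\to0$ gives the cost and the estimate for $L$.

Finally, a search with a large accuracy parameter is an initial part of one with a smaller parameter, and $L$ never decreases. This gives the last statement. □

**Lemma 3 (inner search on a fixed rotation cube):** *For any fixed $(\mathbf r,\delta)$, the inner search terminates, with cost $o(e^{-3})$ as $e\to0$.*

**Proof:** First, the level sets of any non-empty sum $\sum_{i\in I'}\theta_{i,j(i)}(\mathbf r,\cdot)$ have measure zero. The sum is real analytic on the connected complement of finitely many lines, so it suffices to show that it is not constant. Along $\mathbf C=-s\mathsf R_{\mathbf r}^{-1}u$ with $s\to\infty$, it tends to $\sum_{i\in I'}\angle(u,X_i)$. This function of $u$ is not differentiable at the bearings of $I'$, because none are antipodal. It is therefore not constant.

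When a cube with centre $\mathbf C$ is sub-divided, we have $h(\mathbf C)-\Lambda\sigma\le L\le\mu$ and $h(\mathbf C)\ge U>L+e$. Hence $\sigma>e/\Lambda$, and as $\sigma\to0$ the centre approaches the compact set $Z=\{h=\mu\}$, uniformly in $e$.

If $\mu>0$, then $Z$ lies in finitely many level sets of the above kind. If $\mu=0$, then $h(\mathbf C)>L\ge0$, so the centre approaches the relative boundary of $Z$. This boundary lies in the level sets $\theta_{ij}=\sqrt3\delta$. In either case the cubes approach a compact null set, so $o(\sigma^{-3})$ cubes of size $\sigma$ are sub-divided. Summing over the dyadic sizes $\sigma>e/\Lambda$ gives the result. □

## 3. Proof of the cost of the baseline and of deterministic annealing

We now identify the rotation cubes that are sub-divided. Under annealing, the slack left by an inner search widens the outer gap, which in turn loosens the next inner search. Lemma 2 turns this feedback into a linear recurrence.

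For a generated rotation cube with centre $\mathbf r$, put $D=f^*-L_I$. For a sub-divided cube, let $G>\epsilon$ be the value of $U_O-L_O$ when it leaves the queue; such a cube has $D\ge0$. By (1), every cube other than the root satisfies

$$D\le a\delta-\Delta(\mathbf r)+e,\qquad U_I-L_I\le a\delta+2e. \tag{4}$$

The second inequality is that of [2, Lemma S2], with a factor $k$ for the $k$ summands.

**Lemma 4 (accuracy of the outer upper bound):** *Under any schedule, every sub-divided cube satisfies $D\le G\le D+O(D^2)$.*

**Proof:** We have $G=D+U_O-f^*$, and we may assume that $D$ is small. Consider a queued cube containing $\mathbf r^*$ at that moment, with data $\mathbf r,\delta,e,\mu,L_I$. It is not the root, since $f^*>0$, and

$$D\ge(f^*-\mu)+(\mu-L_I).$$

As $\Delta(\mathbf r)=O(\delta^2)$, (3) gives $f^*-\mu\ge c\delta$ for small $\delta$, and monotonicity extends this to all $\delta$. Hence $\delta=O(D)$. The last statement of Lemma 2 then gives $e=O(D)$. Applying Lemma 2 to the upper bound search gives $U_O\le f^*+\Delta(\mathbf r)+O(e^2)=f^*+O(D^2)$. □

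Call a schedule *localised* if all its accuracies are at least $c\epsilon$ and every sub-divided cube satisfies $\epsilon+\Delta(\mathbf r)=O(\delta)$. Such a schedule terminates, since its depth is bounded for each $\epsilon$.

**Lemma 5 (large cubes are negligible):** *(i) The baseline and both annealing schedules are localised, and their sub-divided cubes have $G=O(\delta)$. (ii) Under a localised schedule, the rotation cubes with $\delta>Q\epsilon$ cost at most $(O(Q^{-3/2})+o(1))\epsilon^{-3}$ in total.*

**Proof:** (i) Index a nested chain of sub-divided cubes by level. All three schedules have $e_n\le G_{n-1}/\tau$. By (4), $G_n\le a\delta_n+2G_{n-1}/\tau$, so $G_n=O(\lambda^n)$ for some $\lambda<1$. Lemma 4 and (4) now give

$$\frac{D_n}{\delta_n}\le a+\frac2\tau\big(1+O(\lambda^n)\big)\frac{D_{n-1}}{\delta_{n-1}}.$$

Hence $D_n=O(\delta_n)$ and $\epsilon<G_n=O(\delta_n)$. Since $D_n\ge0$, (4) also gives $\Delta(\mathbf r_n)=O(\delta_n)$.

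(ii) The generated cubes of size $\delta$ lie within $O(\sqrt\delta)$ of $\mathbf r^*$, so there are $O(\delta^{-3/2})$ of them. Beyond a fixed level, each costs $O(\epsilon^{-3/2})$ by Lemma 2. The finitely many cubes of earlier levels cost $o(\epsilon^{-3})$ by Lemma 3. Summing over the dyadic sizes $\delta>Q\epsilon$ gives the bound. □

Put $A=\tau/(\tau-2)$ and $B=\tau/(\tau-1)$, and define

$$\gamma(\delta,\mathbf r)=\begin{cases}a\delta-\Delta(\mathbf r)+\epsilon/\tau&\text{for the baseline,}\\ Aa\delta-B\Delta(\mathbf r)&\text{for deterministic annealing.}\end{cases}$$

**Lemma 6 (the sub-divided cubes):** *Fix $Q,\eta>0$ and consider the octree cubes with $\delta\le Q\epsilon$. As $\epsilon\to0$, those that are sub-divided satisfy $G=\gamma(\delta,\mathbf r)+o(\epsilon)$ uniformly. For small $\epsilon$, all those with $\gamma(\delta,\mathbf r)>(1+\eta)\epsilon$ are sub-divided.*

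**Proof:** Take a cube of either kind, with level $n$ and centre $\mathbf r_n$. Then $\delta_n\asymp\epsilon$ and $\Delta(\mathbf r_n)=O(\epsilon)$. Its ancestor at level $m$ has centre $\mathbf r_m=\mathbf r_n+O(\delta_m)$, within $O(\sqrt{\delta_m})$ of $\mathbf r^*$. Therefore $\Delta(\mathbf r_m)=\Delta(\mathbf r_n)+O(\delta_m^{3/2})$.

If this ancestor is generated, then $e_m=O(\delta_m)$ by Lemma 5. Lemma 2 and (3) give

$$D_m=a\delta_m-\Delta(\mathbf r_n)+e_m+o(\delta_m).$$

The error is $O(\delta_m)$ for all $m$ and $o(\delta_m)$ as $m\to\infty$, uniformly in $\epsilon$ and in the cube.

For annealing, Lemma 4 gives $e_m=D_{m-1}/\tau+O(\delta_m^2)$. Since $A=1+2A/\tau$ and $B=1+B/\tau$, the quantity $E_m=(D_m-\gamma(\delta_m,\mathbf r_n))/\delta_m$ satisfies $E_m=\frac2\tau E_{m-1}+o(1)$. Hence $E_m\to0$. For both algorithms, then,

$$D_m=\gamma(\delta_m,\mathbf r_n)+o(\delta_m). \tag{5}$$

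Taking $m=n$ and using Lemma 4 proves the first statement.

For a cube of the second kind,

$$\gamma(\delta_m,\mathbf r_n)-\epsilon\ge\eta\epsilon+a(\delta_m-\delta_n)\ge\min\{\eta/Q,a\}\,\delta_m.$$

By (5), generated ancestors have $D_m>\epsilon$ for all $m\ge m_0$, where $m_0$ is fixed and large. For $m<m_0$, monotonicity and (3) give

$$D_m\ge a\delta_{m_0}-\Delta(\mathbf r_{m_0})\ge a\delta_{m_0}-O(\delta_{m_0}^{3/2}+\epsilon)>\epsilon$$

for small $\epsilon$. A generated cube with $D>\epsilon$ is queued and must be sub-divided before termination. Induction along the chain finishes the proof. □

**Theorem 1 (cost of baseline algorithm):** *For a regular instance and $\tau>2$, as $\epsilon\to0$ the baseline has cost*

$$T\sim\frac K{\epsilon^3}\Big(\frac{\tau^2}{\tau-1}\Big)^{3/2}\varphi\Big(\frac{\epsilon}{\tau b\sigma_0}\Big)\,\varphi\Big(\frac{(\tau-1)\epsilon}{\tau a\pi}\Big).$$

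*The product of the two factors $\varphi$ lies in $[0.857,1.154]$.*

**Proof:** By Lemma 6, a cube with $\delta\le Q\epsilon$ is sub-divided exactly when $\Delta(\mathbf r)<a\delta-(1-1/\tau)\epsilon$, up to an error $o(\epsilon)$ in the threshold. Counting lattice points as in Lemma 2, each of the boundedly many relevant levels contributes the corresponding term of $N_R((1-1/\tau)\epsilon)$, up to $o(\epsilon^{-3/2})$. Each sub-division launches 16 inner searches, each of cost $\sim J(\epsilon/\tau)$. Letting $Q\to\infty$ with Lemma 5 gives

$$T\sim16\,J(\epsilon/\tau)\,N_R((1-1/\tau)\epsilon),$$

which is the stated formula. The numerical range follows from Lemma 1. □

**Theorem 2 (cost of deterministic annealing algorithm):** *For a regular instance and $\tau>2$, put $N_\tau(t)=(A/B)^{3/2}N_R(t/A)$. As $\epsilon\to0$, deterministic annealing has cost*

$$T\sim16\int_\epsilon^\infty J(t/\tau)\,|N_\tau'(t)|\,dt. \tag{6}$$

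*The right-hand side lies between $0.788$ and $1.233$ times $W(\tau)K\epsilon^{-3}$, where*

$$W(\tau)=\frac12\Big(\frac\tau{\tau-2}\Big)^3(\tau-1)^{3/2}.$$

**Proof:** Let $t\ge\epsilon/2$. At a level with $\delta_n\le Q\epsilon$, the number of cubes with $\gamma>t$ is

$$v_R\big((Aa\delta_n-t)/B\big)_+^{3/2}/(2\delta_n)^3+o(\epsilon^{-3/2}).$$

The main terms, summed over all $n\in\mathbb Z$, equal $N_\tau(t)$. By Lemmas 2 and 6, the sub-divided cubes are those with $\gamma>\epsilon$, up to $o(\epsilon)$ in the threshold, and sub-dividing one costs $\sim16J(\gamma/\tau)$. Summing these costs and letting $Q\to\infty$ with Lemma 5 gives (6).

By Lemma 1, $J(t/\tau)$ is within a factor $1\pm\rho$ of $K_C\tau^{3/2}t^{-3/2}$. Integration by parts gives

$$\int_\epsilon^\infty t^{-3/2}|N_\tau'(t)|\,dt=\epsilon^{-3/2}N_\tau(\epsilon)-\frac32\int_\epsilon^\infty t^{-5/2}N_\tau(t)\,dt.$$

Insert the Fourier series of $N_\tau(t)=A^3B^{-3/2}K_Rt^{-3/2}\varphi(t/(Aa\pi))$. A mode $t^{-3/2+\mathrm iy}$ contributes $\epsilon^{-3+\mathrm iy}(\frac32-\mathrm iy)/(3-\mathrm iy)$. This equals $\epsilon^{-3}/2$ for $y=0$ and has modulus at most $\epsilon^{-3}$ otherwise. The integral is therefore within a factor $1\pm2\rho$ of $\frac12A^3B^{-3/2}K_R\epsilon^{-3}$. Since $\tau/B=\tau-1$, multiplying the two estimates gives the stated range. □

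**Corollary 1 (annealing is slower than the baseline):** *On a regular instance and for all small $\epsilon$, deterministic annealing with any fixed $\tau>2$ costs more than the baseline with any fixed $\tau'\in(2,4]$. If $\tau'\le2.2$, it costs more than $1.5$ times as much.*

**Proof:** The derivative of $W$ has the sign of $\tau^2-6\tau+4$. Its minimum on $(2,\infty)$ is therefore

$$W(3+\sqrt5)=\frac12\Big(\frac{1+\sqrt5}2\Big)^{15/2}>18.46.$$

So annealing eventually costs more than $14.5K\epsilon^{-3}$. The function $\tau'^2/(\tau'-1)$ increases for $\tau'>2$. By Theorem 1, the baseline eventually costs less than $14.3K\epsilon^{-3}$ if $\tau'\le4$, and less than $9.35K\epsilon^{-3}$ if $\tau'\le2.2$. □

## 4. Proof of the lower bounds and of an optimal schedule

It remains to find what any schedule can achieve. Following the integral method of [8], we charge each final cube a cost per unit volume. A cube of size $\delta$ can afford the accuracy $\epsilon+\Delta-a\delta$, so smaller cubes are more numerous but cheaper to certify. Accordingly, define

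$$P(w)=\min_{n\in\mathbb Z:\ a\delta_n<w}\frac{2J(w-a\delta_n)}{(2\delta_n)^3},\qquad T^*(\epsilon)=\frac32v_R\int_0^\infty P(\epsilon+y)\sqrt y\,dy,$$

and let $\nu(w)$ be an index attaining the minimum.

Write $u=a\delta_n/w$ and $\chi(u)=u^{-3}(1-u)^{-3/2}$. By Lemma 1, the quantity minimised is within a factor $1\pm\rho$ of $\frac14K_Ca^3w^{-9/2}\chi(u)$. The function $\chi$ is log-convex, with minimum $\chi(2/3)>17.53$. Exactly one index has $3/7<u\le6/7$, and for it $\chi(u)\le\chi(3/7)=\chi(6/7)<29.41$. A minimising index therefore has $\chi(u)<35$, which forces

$$0.3<a\delta_{\nu(w)}/w<0.95. \tag{7}$$

Thus $P$ is continuous and positive, and $P(2w)=2^{-9/2}P(w)$. Using $\frac32\int_0^\infty\sqrt y\,(1+y)^{-9/2}dy=\frac8{35}$, we obtain

$$1.63<\frac{16\ln2}{35\pi}(1-\rho)\,17.53\le\frac{T^*(\epsilon)\,\epsilon^3}{K}\le\frac{16\ln2}{35\pi}(1+\rho)\,29.41<3.19. \tag{8}$$

**Lemma 7 (size of a certified branch):** *Fix $Q$. Suppose that a product of cubes has $\ell\ge f^*-\epsilon$ and contains a pose $x$ with $f(x)\le f^*+Q\epsilon$. Then, uniformly as $\epsilon\to0$,*

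$$a\delta+b\sigma\le\epsilon+f(x)-f^*+o(\epsilon).$$

**Proof:** If $a\delta+b\sigma$ exceeds $(Q+2)\epsilon$, shrink the product about $x$ until equality holds. This does not decrease $\ell$. The centre is now within $O(\epsilon)$ of $x$, in a region where $\nabla f=O(\sqrt\epsilon)$. By (2), $\ell=f(x)-a\delta-b\sigma+o(\epsilon)$, which gives the inequality. Its right-hand side is below $(Q+2)\epsilon$, so no shrinking took place. □

**Theorem 3 (lower bound for probabilistic annealing and every other schedule):** *On a regular instance, every terminating run has cost $T\ge(1-o(1))T^*(\epsilon)$ as $\epsilon\to0$. The bound is uniform over schedules, even if they are random or chosen with full knowledge of the instance.*

**Proof:** At termination, the queued and discarded cubes tile $\Omega_R$, and each has $L_I\ge f^*-\epsilon$. Consider one that meets $\{\Delta\le Q\epsilon\}$, with centre $\mathbf r$. Lemma 7 with $\sigma=0$ gives $\delta=O(\epsilon)$, so $\Delta$ varies by $o(\epsilon)$ over the cube. By (3),

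$$\mu-L_I\le t:=\epsilon+\Delta(\mathbf r)-a\delta=O(\epsilon).$$

The last statement of Lemma 2 shows that $t>0$ and $e=O(\epsilon)$. Its estimate for $L$ then gives $e\le(1+o(1))t$. The two inner searches of this cube therefore cost at least

$$(1-o(1))\,2J(t)\ge(1-o(1))\,P(\epsilon+\Delta(\mathbf r))\,(2\delta)^3.$$

Summing over these cubes gives

$$T\ge(1-o(1))\int_{\Delta\le Q\epsilon}P(\epsilon+\Delta)\,d\mathbf r\sim\frac32v_R\int_0^{Q\epsilon}P(\epsilon+y)\sqrt y\,dy.$$

Let $Q\to\infty$. □

The matching schedule spends almost nothing on cubes that will be sub-divided anyway. When a cube leaves the queue, put $w=\epsilon+U_I-U_O\ge\epsilon$, where $U_I$ is that cube's upper bound. For the root, put $w=\epsilon$. Give its children, of level $n$ and size $\delta$, the accuracy

$$e=\begin{cases}\delta^{2/3}&\text{if }n<\nu(w)\quad\text{(exploring)},\\[2pt] \min\Big\{\delta^{2/3},\ \dfrac{w-a\delta}{1+\delta^{1/4}}\Big\}&\text{if }n\ge\nu(w)\quad\text{(closing)}.\end{cases} \tag{9}$$

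The index $\nu$ depends on the instance only through $k$ and the number $b\sigma_0$.

**Theorem 4 (an optimal schedule):** *On a regular instance, schedule (9) terminates with cost $T\sim T^*(\epsilon)$ as $\epsilon\to0$. If the closing test is replaced by $a\delta\le\frac67w$, which does not involve $b$, the cost is at most $3.19K\epsilon^{-3}$ for small $\epsilon$.*

**Proof:** By (4), every sub-divided cube has $D=O(\delta^{2/3})$ and $\Delta=O(\delta^{2/3})$ at its centre. Beyond a fixed level, Lemmas 2 and 4 give $U_I=f^*+\Delta+O(\delta^{4/3})$ and $U_O=f^*+O(\delta^{4/3})$. Also $\nabla\Delta=O(\delta^{1/3})$ on the cube. Hence

$$w=\epsilon+\Delta(\mathbf r)+O(\delta^{4/3})\quad\text{for every }\mathbf r\text{ in the cube.} \tag{10}$$

A closing child has $w-a\delta\ge0.05w\ge0.05a\delta$ by (7). Its accuracy is thus at most $w-a\delta-c\delta^{5/4}$. If it were sub-divided, then (4), (10) and Lemma 4 would give

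$$G\le\epsilon-c\delta^{5/4}+O(\delta^{4/3}).$$

Beyond a fixed level this contradicts $G>\epsilon$, so from then on only exploring cubes are sub-divided. These have $w=O(\delta)$ by (7), and hence $\epsilon+\Delta=O(\delta)$ by (10). All generated cubes consequently have $\delta\ge c\epsilon$ and $e\ge c\epsilon$, so the schedule is localised.

By Lemma 5(ii), it suffices to count the cubes with $\delta\le Q\epsilon$ and then let $Q\to\infty$. There are $O(\epsilon^{-3/2})$ of them, all with $\delta\asymp w\asymp\epsilon$. Each exploring cube costs $O(\epsilon^{-1})$ by Lemma 2, for a total of $o(\epsilon^{-3})$.

The closing cubes have disjoint interiors and accuracies $e\sim w-a\delta$. The parent of such a cube was classified as exploring using a value $w'$, and $w'\sim w$ by (10). Thus $\nu(w)\le n\le\nu(w')$. Since $0.95/0.3<4$, (7) shows that these two indices differ by at most one, so $n$ equals one of them. By Lemma 2, the cube costs $(1+o(1))$ times the integral of $P(\epsilon+\Delta)$ over it. Summing gives $T\le(1+o(1))T^*(\epsilon)$, and Theorem 3 gives the reverse inequality.

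The simpler test replaces $\nu(w)$ by the index with $3/7<u\le6/7$. This index also satisfies (7), and it has $\chi(u)<29.41$. The same argument gives the upper estimate in (8). □

For small $\epsilon$, the baseline with $2<\tau\le2.2$ costs between $6.85K\epsilon^{-3}$ and $9.35K\epsilon^{-3}$. By (8), the best schedule improves on it by a factor greater than 2 and less than 6. Abandoning nesting and octrees altogether can gain only a further constant factor.

**Theorem 5 (lower bound for any use of the same bounds):** *On a regular instance, every cover of $\Omega_R\times\Omega_C$ by products of axis-parallel sub-cubes, each product having $\ell\ge f^*-\epsilon$, has at least*

$$(1-o(1))\,\frac{6(\ln2)^2}{5\pi}\,K\epsilon^{-3}$$

*members as $\epsilon\to0$. Hence no BnB certifying its answer by such a cover is asymptotically 52 times cheaper than the baseline with $2<\tau\le2.2$.*

**Proof:** Suppose a member contains $x$ with $f(x)\le f^*+Q\epsilon$. By Lemma 7 and the inequality of arithmetic and geometric means, its volume $64\delta^3\sigma^3$ is at most $(1+o(1))(\epsilon+f(x)-f^*)^6/(ab)^3$. The number of members is therefore at least

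$$(1-o(1))(ab)^3\int_{f\le f^*+Q\epsilon}\frac{dx}{(\epsilon+f(x)-f^*)^6}.$$

The set $\{f\le f^*+y\}$ has volume $\sim4\pi^3y^3/(3\sqrt{\det H})$ as $y\to0$, and $\int_0^\infty3y^2(1+y)^{-6}dy=\frac1{10}$. Letting $Q\to\infty$ gives the coefficient

$$\frac{2\pi^3(ab)^3}{15\sqrt{\det H}}=\frac{6(\ln2)^2}{5\pi}K>0.18K.\qquad\square$$

## 5. Proof of regularity under noise

A sum of unsquared angles can have a minimiser at which some angle vanishes, so regularity is not automatic. A leave-one-out argument shows that this becomes rare as the number of inliers grows.

Consider a noise-free instance whose cost vanishes at exactly one pose $x_0$, which is interior, and for exactly one matching. For each inlier, let $V_i$ be the $2\times6$ derivative at $x_0$ of the unit direction of $\mathsf R_{\mathbf r}(Y_{j(i)}-\mathbf C)$, in an orthonormal basis of the tangent plane. Call the instance *$\beta$-conditioned* if $\|V_i\|\le\beta$ for all $i$ and $\frac1k\sum_iV_i^\top V_i\succeq\beta^{-2}\mathrm{Id}$.

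**Theorem 6 (regularity of noisy instances):** *In a $\beta$-conditioned instance, move each inlier bearing along the geodesic given by $s\xi_i$, where the $\xi_i$ are independent standard Gaussian tangent vectors. Then*

$$\liminf_{s\to0}\ \Pr(\text{the instance is regular})\ge1-O_\beta(1/k).$$

**Proof:** We may assume that $k$ is large. Let $F(p)=\sum_i|\xi_i-V_ip|$, and let $F_i$ omit the $i$th term. Let $\hat p$ and $\hat p_i$ be their minimisers of least norm.

With $z=\xi_i-V_ip\neq0$, the second derivative of the $i$th term along a unit vector $v$ is

$$\det(z,V_iv)^2/|z|^3\ \ge\ q_i(p,v):=\det(z,V_iv)^2/(1+|z|)^3.$$

On $|p|\le1$, $|v|=1$, the function $q_i$ is bounded and Lipschitz, and $\mathbb Eq_i\ge c|V_iv|^2$, with constants depending only on $\beta$. The gradient $\nabla F(0)$ is a sum of independent, bounded, centred vectors. Apply Hoeffding's inequality to its coordinates, and to $\sum q_i$ on a finite net. For some $\alpha=\alpha(\beta)>0$, outside an event of probability exponentially small in $k$,

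$$\sum_iq_i\ge2\alpha k\ \text{ for all such }p,v,\qquad|\nabla F(0)|\le\alpha k/4.$$

Then $F$ and every $F_i$ are $\alpha k$-strongly convex on the unit ball, since kinks only add convexity. Their gradients at 0 have norm below $\alpha k/2$, so their minimisers are unique and lie inside the ball. As $F(\hat p)\le F(\hat p_i)$,

$$\tfrac12\alpha k|\hat p-\hat p_i|^2\le F_i(\hat p)-F_i(\hat p_i)\le\beta|\hat p-\hat p_i|.$$

So $\xi_i=V_i\hat p$ implies $|\xi_i-V_i\hat p_i|\le2\beta^2/(\alpha k)$. The planar Gaussian $\xi_i$ is independent of $\hat p_i$, so this has probability $O_\beta(k^{-2})$. By a union bound, with probability $1-O_\beta(1/k)$ no term of $F$ vanishes at its unique minimiser, and its Hessian there is positive definite.

Fix such a realisation. The noise-free cost is at least $c|x-x_0|$, and the noise changes it by $O(s)$. All minimisers therefore lie within $O(s)$ of $x_0$, where the original matching is the only optimal one. Squared angles are smooth near zero, so $\theta_{i,j(i)}(x_0+sp)^2/s^2$ extends smoothly to $s=0$ with value $|\xi_i-V_ip|^2$. Hence $f(x_0+sp)/s\to F(p)$ uniformly on bounded sets, and in $C^2$ near $\hat p$. The instance is thus regular for all small $s$, and Fatou's lemma gives the result. □

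Instances with fixed $\beta$ and arbitrarily large $k$ exist. Sample $N=M=k$ points uniformly from a ball in front of a camera with identity rotation, and use their exact bearings. No non-zero infinitesimal camera motion fixes the bearings of all points in a ball, so the law of large numbers gives the conditioning. Almost surely the bearings are distinct and no non-trivial rotation permutes them. Taking $\Omega_C$ to be a sufficiently small cube about the true centre then makes the zero-cost pose and matching unique.

## References

[1] M. Brown, D. Windridge, J.-Y. Guillemaut, A family of globally optimal branch-and-bound algorithms for 2D-3D correspondence-free registration, Pattern Recognition 93 (2019) 36–54.

[2] M. Brown, D. Windridge, J.-Y. Guillemaut, A family of globally optimal branch-and-bound algorithms for 2D-3D correspondence-free registration – Convergence analysis, supplementary report to [1].

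[3] D. Campbell, L. Petersson, L. Kneip, H. Li, Globally-optimal inlier set maximisation for simultaneous camera pose and feature correspondence, in: Proc. ICCV, 2017. arXiv:1709.09384.

[4] R. I. Hartley, F. Kahl, Global optimization through rotation space search, International Journal of Computer Vision 82 (1) (2009) 64–79.

[5] K. Du, R. B. Kearfott, The cluster problem in multivariate global optimization, Journal of Global Optimization 5 (3) (1994) 253–265.

[6] A. Wechsung, S. D. Schaber, P. I. Barton, The cluster problem revisited, Journal of Global Optimization 58 (3) (2014) 429–438.

[7] N. Dym, S. Z. Kovalsky, Linearly converging quasi branch and bound algorithms for global rigid registration, in: Proc. ICCV, 2019. arXiv:1904.02204.

[8] P. Hansen, B. Jaumard, S.-H. Lu, On the number of iterations of Piyavskii's global optimization algorithm, Mathematics of Operations Research 16 (2) (1991) 334–350.

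[9] F. Bachoc, T. Cesari, S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, in: Proc. NeurIPS, 2021. arXiv:2102.01977.

[10] R. Zhao, The instance-dependent price of certified Lipschitz optimization (2026). arXiv:2612.00986.

[11] É. de Montbrun, S. Gerchinovitz, Certified multi-fidelity zeroth-order optimization, SIAM/ASA Journal on Uncertainty Quantification 12 (4) (2024) 1135–1164.

[12] P. Flajolet, X. Gourdon, P. Dumas, Mellin transforms and asymptotics: harmonic sums, Theoretical Computer Science 144 (1995) 3–58.
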